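# Efficient estimation from direct and indirect observations of several unknown distributions

Claude

*Autonomous unpublished manuscript*

Abstract:

An observation is produced, through a known Markov kernel, from independent latent variables whose distributions are all unknown. We prove that if each distribution is sampled directly with a probability bounded away from zero, then identifiability, global and infinitesimal, suffices for the information bounds to be attained. No densities, smoothness or entropy conditions are needed. A special case is an efficient estimate of a multivariate survival function from right censored data with finite follow-up, the laws of the lifetimes and of the censoring times being arbitrary and unknown. A second theorem dispenses with direct observations when the latent densities are bounded above and below.

# 1 Introduction

Let $G_1,\dots,G_k$ be unknown distributions on standard Borel spaces $\mathcal U_1,\dots,\mathcal U_k$. Let $U_1,\dots,U_r$, $r\ge k$, be independent with $U_j\sim G_{t(j)}$, where $t$ is known and $t(i)=i$ for $i\le k$. Given $U=(U_1,\dots,U_r)$, a variable $X$ in a standard Borel space $\mathcal X$ has a known distribution $K(\cdot|U)$. Thus $X$ has law

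$$P(B)=\int K(B|u)\,dG_{t(1)}(u_1)\cdots dG_{t(r)}(u_r). \tag{1.1}$$

We see $n$ independent copies of $X$, with empirical distribution $P_n$, and wish to estimate the $G_i$ efficiently.

In the model of Ibragimov and Has'minskii (1983) there is one unknown distribution, and a coin decides whether we see $U_1$ or a noisy version of it. Vardi and Zhang (1992) and van der Vaart (1994) proved that maximum likelihood is efficient for particular kernels. Bickel and Ritov (1993) (BR) showed that every condition on the kernel and on $G_1$ can be dropped, if one reweights the direct observations and bins the others.

Two features of that problem are special. The law $P$ is linear in the unknown, and the direct observations are an unbiased sample from it. Both are lost when the mechanism that hides the data is itself unknown, as it usually is with censored data. There is then good reason to doubt that anything can be proved without smoothness. Finite information bounds need not be attainable (Ritov and Bickel (1990)). They can fail even when complete observations have probability bounded away from zero, if that probability depends in an unknown way on a covariate (Robins and Ritov (1997)).

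The best known instance of (1.1) is multivariate right censoring, where $U_1$ is a vector of lifetimes and $U_2$ a vector of censoring times. Maximum likelihood can be inconsistent here (Tsai, Leurgans and Crowley (1986)). The estimates of Dabrowska (1988) and Prentice and Cai (1992) converge at rate $n^{-1/2}$ but are in general inefficient; see Gill, van der Laan and Wellner (1995). Van der Laan (1996) obtained efficiency under regularity conditions when the censoring times are discrete or always observed, and left the remaining case as a conjecture about his estimate. Quale, van der Laan and Robins (2006) gave estimates that are efficient on a working submodel. We know of no earlier estimate that is efficient at arbitrary distributions.

Our aim is to show that independence of the latent variables can take the place of all regularity conditions. We keep the two devices of BR, but must first discover how the direct observations are biased. We proceed by,

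- (i) Estimating one weight for each direct observation. The number of weights is of order $n$, yet their root mean square error turns out to be of order $n^{-1/2}$.
- (ii) Correcting the weights by one minimum chi-square step on binned data.

**Convention** We regard $(G_1,\dots,G_k)$ as a single measure $G$ of mass $k$ on the disjoint union $\mathcal U$ of the $\mathcal U_i$. For a measure $F$, we write $Ff$ for $\int f\,dF$, $fF$ for the measure with density $f$, and $F^m$ for the $m$-fold product. Put $\phi_B(u)=K(B|u)$ on $\prod_j\mathcal U_{t(j)}$ and $\phi_B=0$ on the rest of $\mathcal U^r$. Let $P_F(B)=F^r\phi_B$, so that $P=P_G$.

Direct observations are specified by known measurable maps $s_i:\mathcal X\to\mathcal U_i\cup\{*\}$, $i\le k$, such that $s_i(X)\in\{U_i,*\}$ almost surely. For $u\in\mathcal U_i$ and $v\in\mathcal U^{r-1}$, let $\kappa(u,v)$ be $\phi_{\{s_i\neq *\}}$ evaluated with $u$ in place $i$ and $v$ in the other places. Put

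$$\pi_F(u)=F^{r-1}\kappa(u,\cdot),\qquad \pi=\pi_G .$$

Then $\pi(u)$ is the unknown probability that the value $u$ is seen directly. The measure $D_n$ that gives mass $1/n$ to each direct observation has mean $\pi G$.

Let $E_1,E_2,\dots$ enumerate a countable field generating the Borel sets of $\mathcal X$. Consider weights $w\ge0$ on the atoms of $D_n$ such that $F=wD_n$ has mass one on each $\mathcal U_i$. Among these let $\tilde w$ be a measurable minimizer of

$$\Lambda_n(w)=D_n(w\pi_F-1)^2+\sum_l2^{-l}\big(P_F(E_l)-P_n(E_l)\big)^2+\frac{\max w}{n}. \tag{1.2}$$

The preliminary estimate is $\tilde G=\tilde wD_n$.

For step (ii) take finite partitions $\mathcal Q_n$ of $\mathcal U$ and $\mathcal B_n$ of $\mathcal X$. Each sequence is nested and generates the Borel sets. Each $Q\in\mathcal Q_n$ lies in a single $\mathcal U_i$, and $\{s_i\in Q\}$ is a union of cells of $\mathcal B_n$. Both partitions have at most $J=J_n$ cells, where $J\to\infty$ and $J=n^{o(1)}$. None of this involves $G$. Let $V_n$ be the space of functions $b$ with a constant value $b_Q$ on each $Q\in\mathcal Q_n$, and let

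$$\dot P_F(b,B)=\int\phi_B(u)\sum_{j=1}^r b(u_j)\,dF^r(u).$$

Let $\hat b\in V_n$ minimize the quadratic function

$$\sum_{B\in\mathcal B_n}\frac{\big(P_n(B)-P_{\tilde G}(B)-\dot P_{\tilde G}(b,B)\big)^2}{P_n(B)+J^{-4}}+\sum_i(\tilde G_ib)^2+J^{-2}\sum_Qb_Q^2 . \tag{1.3}$$

Our estimate $\hat G$ is $(1+\hat b)\tilde G$, rescaled to mass one on each $\mathcal U_i$. It is defined arbitrarily if some $\mathcal U_i$ has no direct observation or if $\max|\hat b|\ge1$. These events will have probability tending to 0.

Section 2 states the results, including one for models with no direct observations. Section 3 gives complements and open problems, and section 4 contains the proofs.

# 2 Main Results

Let $L_2^0(G)$ consist of the $a\in L_2(G)$ with $G_ia=0$ for all $i$. For $h\in L_2(G)$, let $h^0$ be its projection on $L_2^0(G)$. The score operator $A:L_2(G)\to L_2(P)$ is

$$Aa=E\Big(\sum_{j=1}^r a(U_j)\,\Big|\,X\Big).$$

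Our assumptions concern only the true $G$.

R1: $\pi\ge\delta$ a.e. $G$, for some $\delta>0$ which need not be known.

R2: If the distributions $G_i'$ have bounded densities with respect to the $G_i$ and $P_{G'}=P$, then $G'=G$.

R3: If $a\in L_2^0(G)$ and $Aa=0$, then $a=0$.

The last two cannot be avoided. If R2 fails, no estimate is consistent at both $G$ and $G'$. If R3 fails, the information bound for $Gh$ with $h=\operatorname{sign}a$ is infinite.

*Attainment of the information bound*

The information operator $A^*A$ maps $L_2^0(G)$ into itself. When it is boundedly invertible there, put

$$\Psi_h=A(A^*A)^{-1}h^0 .$$

This function lies in the tangent space $AL_2^0(G)$ and satisfies $A^*\Psi_h=h^0$. It is therefore the efficient influence function for $Gh$. An estimate that is asymptotically linear in $\Psi_h$ is regular and attains the bound of the convolution theorem; see Bickel, Klaassen, Ritov and Wellner (1993) or van der Vaart (1998, chapter 25).

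**Theorem 1:** *Suppose R1–R3 hold. Then $A^*A$ is boundedly invertible on $L_2^0(G)$, and the following are true.*

(i) *For every $h\in L_2(G)$,*

$$\hat Gh=Gh+P_n\Psi_h+o_P(n^{-1/2}). \tag{2.1}$$

(ii) *Let $\mathcal H$ be any uniformly bounded, pointwise measurable $G_i$-Donsker class. Then $n^{1/2}(\hat G_i-G_i)$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight centered Gaussian process with covariance $P(\Psi_h\Psi_{h'})$.*

In the setting of BR, R1–R3 hold trivially. They also hold, for instance, when specimens are measured either singly or in pools according to a recorded coin toss, whatever is measured on a pool. For censoring schemes, R2 and R3 are consequences of R1.

**Corollary 1:** *Suppose $r=k$ and that $U_1,\dots,U_k$ are conditionally independent given $X$. Then R1 alone implies the conclusions of theorem 1.*

*Multivariate right censoring*

Let $T$ and $C$ be independent random vectors in $[0,\infty]^d$, and let follow-up end at $\tau\in(0,\infty)^d$. We observe

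$$\big(T_l\wedge C_l\wedge\tau_l,\ 1(T_l\le C_l\wedge\tau_l)\big),\qquad l=1,\dots,d. \tag{2.2}$$

Inequalities between vectors are meant in every coordinate.

**Corollary 2:** *There is an estimate $\hat S$ of $S(t)=\Pr(T>t)$, itself a survival function, with the following property. Whatever the laws of $T$ and $C$, provided only that $\Pr(T>\tau)>0$ and $\Pr(C\ge\tau)>0$, $\hat S(t)$ is efficient for each $t\le\tau$. Moreover $n^{1/2}(\hat S-S)$ converges weakly in $\ell^\infty[0,\tau]$ to the optimal Gaussian process.*

The two laws may be discrete, continuous or singular, with any dependence among their coordinates.

The proof of theorem 1 has four steps.

1. Bounded kernels act compactly on the spaces $L_2(D_n)$, in a sense that survives as $n\to\infty$ (Lemmas 4.1 and 4.2). This is where independence replaces smoothness.
2. Because of the direct observations, the linearization of (1.2) contains a multiplication operator plus a compact one. The qualitative conditions R2 and R3 therefore give the rate $n^{-1/2}$ for the weights (Lemma 4.3).
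3. Every second order term in $\tilde G-G$ is then of order $n^{-1}$ (Lemma 4.4).
4. The binned efficient influence function converges to $\Psi_h$, possibly very slowly (Lemma 4.5). By 2 and 3 no rate is needed.

*The meaning of R1*

Condition R1 can be expressed purely in terms of information.

**Proposition 1.** *Let $r=k$, fix $i$, and let $0<\delta\le1$. The following are equivalent.*

(a) *There is a map $s_i$ with $s_i(X)\in\{U_i,*\}$ a.s. and $\pi\ge\delta$ a.e. $G_i$.*

(b) *Whenever $G_i$ alone is replaced by a law whose $G_i$-density is bounded away from 0 and $\infty$, we have $\operatorname{Var}E(a(U_i)|X)\ge\delta\operatorname{Var}a(U_i)$ for all square integrable $a$.*

So an observation retains a fraction $\delta$ of the information in $U_i$, whatever the density of $U_i$, only if it reveals $U_i$ with probability at least $\delta$.

*Models without direct observations*

If the densities are confined between known bounds, invertibility of the information operator can replace R1. Let $\nu_1,\dots,\nu_k$ be known distributions and let $\mathcal G$ be any known set of $G$'s with $M^{-1}\le dG/d\nu\le M$. Consider the following conditions at $G\in\mathcal G$.

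R4: $A^*A$ is boundedly invertible on $L_2^0(G)$.

R5: If $F_m\in\mathcal G$ and $P_{F_m}\to P$ in total variation, then $F_m\to G$ in total variation.

By the closed range theorem, R4 says exactly that the information bound is finite for every $h\in L_2(G)$.

**Theorem 2:** *For each $h\in L_2(\nu)$ there is an estimate $\hat\theta$, depending only on $K$, $\mathcal G$ and $h$, such that*

$$\hat\theta=Gh+P_n\Psi_h+o_P(n^{-1/2})$$

*at every $G\in\mathcal G$ satisfying R4 and R5.*

Thus, given R5, if all the bounds are finite then all are attained. Again no smoothness is assumed. The estimate is a series of U-statistics, in the spirit of the higher order influence functions of Robins, Li, Tchetgen and van der Vaart (2008). In their problems such functions typically do not exist, and smoothness is used to control the bias of substitutes. We show that under (1.1) they exist to every order and represent $Gh$ exactly.

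# 3 Complements, open problems

*Standard errors*

Let $\hat M$ be the matrix of the quadratic part of (1.3) in the coordinates $b_Q$. For $Q\subset\mathcal U_i$ put $\hat v_Q=\tilde G(h1_Q)-\tilde G(Q)\,\tilde G_ih$. Under R1–R3,

$$\hat v^{\mathsf T}\hat M^{-1}\hat v\to P\Psi_h^2\quad\text{in probability}. \tag{3.1}$$

This is proved together with theorem 1(i), and gives asymptotically exact confidence intervals.

*Latent class models*

Let $X$ have density $\sum_zp_zf_{z1}(x_1)f_{z2}(x_2)f_{z3}(x_3)$, with finitely many classes $z$ and with the $p_z$ and $f_{zc}$ bounded away from 0 and $\infty$. This is of the form (1.1), and no latent variable is ever seen directly. Suppose that for each $c$ the $f_{zc}$ are linearly independent, with dual basis $f^*_{zc}$.

Integrate a derivative of the density against $f^*_{z2}(x_2)f^*_{z3}(x_3)$. The result is $p_z\dot f_{z1}$ plus a multiple of $f_{z1}$, and the multiple is found by integrating once more. So all the $\dot f_{zc}$, and then the $\dot p_z$, are bounded linear functions of the derivative. This is R4. Theorem 2 therefore gives efficient estimates of the weights and of linear functionals of the components, on any class in which the labels are fixed so that R5 holds. Gassiat, Rousseau and Vernet (2018) obtained efficiency for the weights along partitions refined sufficiently slowly.

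*Unlimited follow-up*

Suppose $T$ and $C$ are finite and $\Pr(T\wedge C>\tau)>0$ for every $\tau$. The variance $\sigma^2(\tau)$ attained for $S(t)$ in corollary 2 decreases to a limit as $\tau$ grows. Replacing $C$ by $C\wedge\tau$ makes (2.2) the whole of the data, and for large $\tau$ changes the law of $C$ only slightly. Hence every total variation neighbourhood of the truth contains a point whose information bound is at least this limit. We have not determined whether the limit always equals the bound at the true point itself.

*Other questions*

The criterion (1.2) is finite dimensional but not convex. The proof uses only that $\Lambda_n(\tilde w)=O_P(n^{-1})$, so the series may be cut at $l=\log_2n$, but we offer no algorithm with a guarantee. Our asymptotics, like those of BR, are pointwise in $G$. We do not treat a Euclidean parameter in $K$, nor nuisance distributions for which the information operator is not boundedly invertible.

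# 4 Lemmas and proofs for section 2

Throughout, $c$ denotes a finite constant that does not depend on $n$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L_2(G)$ or $L_2(P)$. We write $\tilde O(x_n)$ for a quantity that is $O_P(J^cx_n)$ for some $c$. Conditions R1–R3 are in force until theorem 1 is proved.

For $f$ on $\mathcal U$ put $\bar f(X)=\sum_{i\le k}f(s_i(X))$, with $f(*)=0$. Then $\|\bar f\|^2\le k\|f\|^2$. Define the unobservable measure

$$G_n=\pi^{-1}D_n ,$$

and let $\|\cdot\|_n$ be the norm of $L_2(G_n)$. This measure is an average of $n$ independent random measures, each with mean $G$ and mass at most $k/\delta$. Its atoms have mass at least $1/n$. For fixed $f$,

$$E\|f\|_n^2=\|f\|^2,\qquad E\big((G_n-G)f\big)^2\le c\|f\|^2/n. \tag{4.1}$$

**Lemma 4.1.** *Let $|\phi|\le1$ on $\mathcal U^m$ and let $p$ be even. With constants not depending on $\phi$,*

$$E|(G_n-G)^m\phi|^p\le cn^{-mp/2},\qquad E|G_n^m\phi-G^m\phi|^p\le cn^{-p/2}, \tag{4.2}$$

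$$E\int\big|(G_n^{m-1}-G^{m-1})\phi(u,\cdot)\big|^p\,dG_n(u)\le cn^{-p/2}. \tag{4.3}$$

*Almost surely $G_n^m\phi\to G^m\phi$, and $\pi_{G_n}\ge\delta/2$ at all atoms of $G_n$ for large $n$.*

**Proof.** Write $G_n-G=n^{-1}\sum_l\xi_l$, where the $\xi_l$ are independent centered signed measures of bounded total variation. The first moment in (4.2) is $n^{-mp}$ times a sum of bounded terms, indexed by $mp$ values of $l$. A term vanishes if some value occurs only once, and at most $cn^{mp/2}$ terms remain. The second bound follows by expanding $(G+(G_n-G))^m$.

In (4.3) we may, by symmetry, replace the outer $G_n$ by the random measure contributed by $X_1$. Replacing $X_1$ by an independent copy inside $G_n^{m-1}$ changes the inner expression by at most $c/n$. Now condition on $X_1$ and apply (4.2).

The convergence follows from (4.2) with $p=4$ and the Borel–Cantelli lemma. By (4.3) with $\phi=\kappa$ and $p=6$, the maximum of $|\pi_{G_n}-\pi|^6$ over the atoms has mean at most $cn^{-2}$. This gives the last claim. □

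Fix a countable field $\mathcal R$ that generates the Borel sets of $\mathcal U$ and contains the $\mathcal U_i$. For $a_n\in L_2(G_n)$ and $a\in L_2(G)$, write $a_n\rightharpoonup a$ if $\sup_n\|a_n\|_n<\infty$ and $G_n(a_n1_R)\to G(a1_R)$ for all $R\in\mathcal R$.

**Lemma 4.2.** *There is an event of probability one on which $1\rightharpoonup1$ and the following hold for all sequences of functions, along any subsequence of $n$.*

(i) *If $\sup_n\|a_n\|_n<\infty$, then $a_n\rightharpoonup a$ along a further subsequence, for some $a$.*

(ii) *If $a_{nj}\rightharpoonup a_j$ for $j\le r$, and $\phi$ is $\kappa$ or one of the $\phi_{E_l}$, then*

$$\int\phi(u)\prod_ja_{nj}(u_j)\,dG_n^r\to\int\phi(u)\prod_ja_j(u_j)\,dG^r .$$

(iii) *If $a_{nj}\rightharpoonup a_j$ for $j\le r-1$ and some $a_j=0$, then $y_n(u)=\int\kappa(u,v)\prod_ja_{nj}(v_j)\,dG_n^{r-1}(v)$ satisfies $\|y_n\|_n\to0$.*

**Proof.** Let $\phi'$ range over the rational linear combinations of indicators of products of sets in $\mathcal R$. Take the event on which $G_n(R)\to G(R)$ and $G_n^r(\phi-\phi')^2\to G^r(\phi-\phi')^2$ for all the countably many $R$, $\phi$, $\phi'$.

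For (i), choose a diagonal subsequence along which $G_n(a_nf)$ converges for every $\mathcal R$-simple $f$. The limit is at most $c\|f\|$, so the Riesz theorem supplies $a$.

Claim (ii) is immediate for $\phi'$. By Cauchy–Schwarz, passing from $\phi'$ to $\phi$ changes the two sides by at most $c(G_n^r(\phi-\phi')^2)^{1/2}$ and $c(G^r(\phi-\phi')^2)^{1/2}$. Since the $\phi'$ are dense in $L_2(G^r)$, (ii) follows.

In (iii), $\|y_n\|_n$ is bounded. Along any subsequence on which $y_n\rightharpoonup y$, (ii) gives

$$\|y_n\|_n^2=\int\kappa(u,v)\,y_n(u)\prod_ja_{nj}(v_j)\,dG_n^r\to0 .$$

In view of (i) this suffices. □

The next lemma is the main step. A parametric rate in the empirical norm is known for the dual potentials of entropic optimal transport (Rigollet and Stromme (2022)). There it comes from strong concavity, which is not available here.

**Lemma 4.3.** *$\tilde G=(1+\beta)G_n$ with $\|\beta\|_n=O_P(n^{-1/2})$.*

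**Proof.** For $\alpha\ge0$ on the atoms of $G_n$ put

$$\rho_n(\alpha)=\|\alpha\pi_{\alpha G_n}-\pi_{G_n}\|_n+\Big(\sum_l2^{-l}\big(P_{\alpha G_n}(E_l)-P_{G_n}(E_l)\big)^2\Big)^{1/2}+\sum_i\big|G_n\big((\alpha-1)1_{\mathcal U_i}\big)\big| .$$

We claim that almost surely, for every integer $N$,

$$\liminf_n\ \inf\Big\{\frac{\rho_n(\alpha)}{\|\alpha-1\|_n}:\ 0\le\alpha\le N,\ \alpha\not\equiv1\Big\}>0. \tag{4.4}$$

Fix an outcome in the events of lemmas 4.1 and 4.2, and suppose (4.4) fails. Along a subsequence there are $\alpha_n=1+\beta_n$ with values in $[0,N]$ such that $\rho_n(\alpha_n)=o(\epsilon_n)$, where $\epsilon_n=\|\beta_n\|_n$ is positive and bounded.

We first show that $\epsilon_n\to0$ along a further subsequence. We may assume $\alpha_n\rightharpoonup\alpha$, and then $0\le\alpha\le N$. Since $\rho_n(\alpha_n)\to0$, the measure $\alpha G$ has mass one on each $\mathcal U_i$, and lemma 4.2(ii) gives $P_{\alpha G}(E_l)=P(E_l)$ for all $l$. By R2, $\alpha=1$, so $\beta_n\rightharpoonup0$. Expanding the product measure,

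$$\pi_{\alpha_nG_n}-\pi_{G_n}=W_n\beta_n+e_n,\qquad W_na(u)=\int\kappa(u,v)\sum_ja(v_j)\,dG_n^{r-1}(v),$$

where $e_n$ collects the terms with two or more factors $\beta_n$, so that $\sup|e_n|\le c\epsilon_n^2$. Hence

$$\alpha_n\pi_{\alpha_nG_n}-\pi_{G_n}=\beta_n\pi_{G_n}+\alpha_n(W_n\beta_n+e_n). \tag{4.5}$$

In the norm $\|\cdot\|_n$, the left side tends to 0 by assumption and the last term by lemma 4.2(iii). As $\pi_{G_n}\ge\delta/2$, we get $\epsilon_n\to0$.

Now put $a_n=\beta_n/\epsilon_n$. We may assume $a_n\rightharpoonup a$. We have

$$P_{\alpha_nG_n}(E_l)-P_{G_n}(E_l)=\int\phi_{E_l}(u)\sum_j\beta_n(u_j)\,dG_n^r+O(\epsilon_n^2).$$

Dividing by $\epsilon_n$ and using lemma 4.2(ii) gives $\langle Aa,1_{E_l}\rangle=0$ for all $l$. The last term of $\rho_n$ gives $G_ia=0$. By R3, $a=0$, and so $\|W_na_n\|_n\to0$. Dividing (4.5) by $\epsilon_n$ now yields $\|a_n\pi_{G_n}\|_n\to0$. This contradicts $\|a_n\|_n=1$, and (4.4) is proved.

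By lemma 4.1, each of

$$\|\pi_{G_n}-\pi\|_n,\qquad\Big(\sum_l2^{-l}\big(P_{G_n}(E_l)-P_n(E_l)\big)^2\Big)^{1/2},\qquad|G_n(\mathcal U_i)-1| \tag{4.6}$$

is $O_P(n^{-1/2})$. The weights equal to $1/(\pi\,G_n(\mathcal U_i))$ on $\mathcal U_i$ are admissible in (1.2), and by (4.6) they give $\Lambda_n=O_P(n^{-1})$. Therefore $\Lambda_n(\tilde w)=O_P(n^{-1})$.

Put $\tilde\alpha=\pi\tilde w$, so that $\tilde G=\tilde\alpha G_n$. The last term of (1.2) shows that $\max\tilde\alpha=O_P(1)$. Also

$$\tilde\alpha\pi_{\tilde G}-\pi_{G_n}=\pi(\tilde w\pi_{\tilde G}-1)+(\pi-\pi_{G_n}),$$

so the other terms of (1.2), with (4.6), give $\rho_n(\tilde\alpha)=O_P(n^{-1/2})$. The lemma follows from (4.4). □

By Cauchy–Schwarz,

$$|(\tilde G-G)f|\le|(G_n-G)f|+\|\beta\|_n\|f\|_n. \tag{4.7}$$

With (4.1) this gives, for any nonrandom $f_n\in L_2(G)$,

$$(\tilde G-G)f_n=O_P(n^{-1/2}\|f_n\|). \tag{4.8}$$

For $\phi$ on $\mathcal U^m$, let $\dot\phi(u)$ be the sum over $j$ of the $G^{m-1}$-integral of $\phi$ with its $j$th argument held at $u$. In particular $\dot\phi_B$ is a bounded version of $A^*1_B$, and we use this version.

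**Lemma 4.4.** *Uniformly over any nonrandom family of at most $J^2$ functions $\phi$ on $\mathcal U^m$, bounded by a fixed constant,*

$$\tilde G^m\phi-G^m\phi=\tilde O(n^{-1/2}),\qquad\tilde G^m\phi-G^m\phi-(\tilde G-G)\dot\phi=\tilde O(n^{-1}).$$

**Proof.** Define $\dot\phi_n$ like $\dot\phi$, with $G_n$ in place of $G$. Expanding $((1+\beta)G_n)^m$ shows that the second expression is at most

$$\big|G_n^m\phi-G^m\phi-(G_n-G)\dot\phi\big|+\|\beta\|_n\|\dot\phi_n-\dot\phi\|_n+c\|\beta\|_n^2$$

in absolute value. The first term has mean at most $c/n$ by (4.2), and $E\|\dot\phi_n-\dot\phi\|_n\le cn^{-1/2}$ by (4.3). Bound maxima over the family by sums and use lemma 4.3. The first assertion then follows from (4.7) and (4.1). □

We turn to the population version of (1.3). Define on $L_2(P)$

$$\Pi_ng=\sum_{B\in\mathcal B_n}\frac{\langle g,1_B\rangle}{P(B)+J^{-4}}\,1_B .$$

This is a nonnegative selfadjoint contraction, and $\sup|\Pi_ng|\le J^2\|g\|$. If $g$ is constant on the cells then $\|g-\Pi_ng\|^2\le J^{-3}\sup g^2$. Hence $\Pi_n$ converges strongly to the identity. Define bilinear forms on $V_n$ and on $L_2(G)$ respectively by

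$$q_n(a,b)=\langle Aa,\Pi_nAb\rangle+\sum_i(G_ia)(G_ib)+J^{-2}\sum_Qa_Qb_Q,$$

$$q(a,b)=\langle Aa,Ab\rangle+\sum_i(G_ia)(G_ib).$$

For fixed $b\in\bigcup_nV_n$ we have $J^{-2}\sum_Qb_Q^2\le J^{-1}\sup b^2$, and so $q_n(b,b)\to q(b,b)$. The next proof adapts the classical stability argument for Galerkin approximations of a coercive plus compact operator.

**Lemma 4.5.** *There is $\gamma>0$ such that $q_n(a,a)\ge\gamma\|a\|^2$ on $V_n$ for large $n$, and $q(a,a)\ge\gamma\|a\|^2$ on $L_2(G)$. Given $h\in L_2(G)$, let $f_n\in V_n$ and $f\in L_2(G)$ solve*

$$q_n(f_n,b)=\langle h,b\rangle\ \ (b\in V_n),\qquad q(f,b)=\langle h,b\rangle\ \ (b\in L_2(G)).$$

*Put $L_nh=\Pi_nAf_n$. Then $L_nh\to Af$ in $L_2(P)$, and for large $n$ the linear maps $L_n$ satisfy*

$$\|L_nh\|\le c\|h\|,\qquad\sup|L_nh|\le cJ^2\|h\|. \tag{4.9}$$

**Proof.** For $a\in L_2(G)$,

$$\langle\bar a,Aa\rangle=\sum_{i\le k}\sum_{j\le r}E\big[a(U_i)a(U_j)1(s_i(X)\ne*)\big]=\langle a,\pi a\rangle+\langle a,Wa\rangle. \tag{4.10}$$

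Here $W$ collects the terms with $j\ne i$. Since $U_i$ and $U_j$ are independent, $W$ is an integral operator on $L_2(G)$ with kernel bounded by $r$. It is therefore compact.

Suppose that along a subsequence $a_n\in V_n$, $\|a_n\|=1$ and $q_n(a_n,a_n)\to0$. We may assume $a_n\to a$ weakly. Then $G_ia=0$, and $\langle Aa,g\rangle=\lim\langle Aa_n,\Pi_ng\rangle=0$ for every $g$. By R3, $a=0$. So $Wa_n\to0$, and (4.10) gives $\liminf\langle\bar a_n,Aa_n\rangle\ge\delta$.

On the other hand, $\bar a_n$ is constant on the cells of $\mathcal B_n$, and $\sup|\bar a_n|\le kJq_n(a_n,a_n)^{1/2}$. Cauchy–Schwarz over the cells gives

$$\langle\bar a_n,Aa_n\rangle^2\le\langle Aa_n,\Pi_nAa_n\rangle\big(\|\bar a_n\|^2+J^{-3}\sup\bar a_n^2\big)\to0 .$$

This contradiction proves the bound for $q_n$. The bound for $q$ follows because $\bigcup V_n$ is dense. Also $\|f_n\|\le\|h\|/\gamma$, which gives (4.9).

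Since $q_n(f_n,f_n)$ is bounded, the last term of $q_n(f_n,b)$ tends to 0 for fixed $b\in\bigcup V_n$. Every weak limit point of $f_n$ therefore solves the equation defining $f$, and $f_n\to f$ weakly. For such $b$,

$$\gamma\|f_n-b\|^2\le\langle h,f_n\rangle-2\langle h,b\rangle+q_n(b,b)\to q(f-b,f-b).$$

Taking $b$ close to $f$ shows that $f_n\to f$ in norm. Hence $L_nh\to Af$. □

Call a function *flat* if it is constant on each $\mathcal U_i$. The flat functions and $L_2^0(G)$ are orthogonal both for $\langle\cdot,\cdot\rangle$ and for $q$. Lemma 4.5 thus shows that $A^*A$ is boundedly invertible on $L_2^0(G)$, and that

$$Af-\Psi_h\ \text{is constant},\qquad h-A^*Af\ \text{is flat}. \tag{4.11}$$

**Proof of theorem 1(i) and (3.1).** By lemma 4.4, the quantities $\dot P_{\tilde G}(1_Q,B)$, $\tilde G(Q)$ and $P_{\tilde G}(B)$ differ from $\langle A1_Q,1_B\rangle$, $G(Q)$ and $P(B)$ by $\tilde O(n^{-1/2})$, uniformly in $Q$ and $B$. The same bound holds for $P_n(B)-P(B)$. So $\hat M$ differs from the matrix of $q_n$ by $\tilde O(n^{-1/2})$. Both matrices have smallest eigenvalue at least $J^{-2}$. The normal equations of (1.3) then give

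$$\max|\hat b|=\tilde O(n^{-1/2}),\qquad\max|\hat b-b^*|=\tilde O(n^{-1}),$$

where $b^*\in V_n$ solves $q_n(b^*,b)=(P_n-P_{\tilde G})\Pi_nAb$ for all $b\in V_n$. Taking $b=f_n$, and then using lemma 4.4 and (4.9),

$$\langle h,b^*\rangle=(P_n-P_{\tilde G})L_nh=(P_n-P)L_nh-(\tilde G-G)A^*L_nh+\|h\|\,\tilde O(n^{-1}).$$

Hence, with $G^+=(1+\hat b)\tilde G$,

$$(G^+-G)h=(P_n-P)L_nh+(\tilde G-G)(h-A^*L_nh)+\sum_Q\hat b_Q(\tilde G-G)(h1_Q)+\|h\|\,\tilde O(n^{-1}), \tag{4.12}$$

where the last $\tilde O$ term is uniform in $h$.

The first term on the right is $P_n\Psi_h+o_P(n^{-1/2})$, by lemma 4.5, (4.11) and Chebyshev's inequality. In the second, $h-A^*L_nh$ converges in $L_2(G)$ to a flat function, and $\tilde G-G$ vanishes on flat functions. By (4.8) this term is $o_P(n^{-1/2})$. The third is $\tilde O(n^{-1})$ by (4.7).

This proves (2.1) for $G^+$. Taking $h=1_{\mathcal U_i}$ gives $G^+(\mathcal U_i)=1+o_P(n^{-1/2})$, so the rescaling is negligible.

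For (3.1), note that $\hat v_Q=\langle h^0,1_Q\rangle+\tilde O(n^{-1/2})$ uniformly in $Q$. So, with $f_n$ and $f$ formed from $h^0$,

$$\hat v^{\mathsf T}\hat M^{-1}\hat v=\langle h^0,f_n\rangle+o_P(1)\to\langle h^0,f\rangle=P\Psi_h^2 .\qquad\square$$

**Proof of theorem 1(ii).** Extend the members of $\mathcal H$ by 0 to $\mathcal U$. The class is totally bounded in $L_2(G)$. In view of (i), it suffices to prove that $n^{1/2}(G^+-G)$ is asymptotically equicontinuous for $\|\cdot\|$.

We use the permanence properties of Donsker classes in van der Vaart and Wellner (1996, section 2.10). The quantity $G_nh$ is an average of copies of $h(U_i)$ times a fixed bounded variable. So $n^{1/2}(G_n-G)$ is asymptotically equicontinuous on $\mathcal H$, and $\|h-h'\|_n\to\|h-h'\|$ uniformly in probability. Symmetrization and the contraction principle give $E\sup_h|(G_n-G)(h1_Q)|\le cn^{-1/2}$ for every $Q$. By (4.7), the third term of (4.12) is then $\tilde O(n^{-1})$ uniformly on $\mathcal H$.

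Let $\xi_B=n^{1/2}[(P_n-P)1_B-(G_n-G)A^*1_B]$, and let $(L_nh)_B$ be the value of $L_nh$ on $B$. Uniformly on $\mathcal H$, (4.12) becomes

$$n^{1/2}(G^+-G)h=n^{1/2}(G_n-G)h+n^{1/2}G_n\big(\beta(h-A^*L_nh)\big)+\sum_B(L_nh)_B\,\xi_B+o_P(1).$$

The first term has been dealt with. The Gram matrices of the $A^*1_B$ under $G_n$ and $G$ differ by $\tilde O(n^{-1/2})$. With (4.9) this gives $\|A^*L_nh\|_n\le(c+o_P(1))\|h\|$ uniformly in $h\in L_2(G)$. By lemma 4.3 the increments of the second term are therefore at most $O_P(1)(\|h-h'\|_n+\|h-h'\|)$, which is enough.

For the third term we use Yurinskii's coupling (Pollard (2002, section 10.4)). Let $\xi$ be a sum of independent centered vectors in $R^J$ whose third absolute moments sum to $\mu$. For each $\eta>0$ there is a Gaussian $\xi'$ with the same mean and covariance such that

$$\Pr(|\xi-\xi'|>3\eta)\le cx(1+|\log x|/J),\qquad x=\mu J\eta^{-3}.$$

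Here $\mu\le cJ^{3/2}n^{-1/2}$. Take $\eta=J^{-3}$, so that $x\to0$. By (4.9), replacing $\xi$ by $\xi'$ changes the third term by $O_P(J^{-1/2})$ uniformly. The resulting Gaussian process is linear in $h$, with variance at most $c\|h\|^2$ by (4.1) and (4.9). By the Sudakov–Fernique inequality, its expected modulus of continuity is at most a constant times that of the isonormal process on $\mathcal H$. The latter tends to 0, because a bounded Donsker class is pregaussian. □

**Proof of corollary 1.** Let $G_i'=\alpha_iG_i$ with $P_{G'}=P$, and put $m_i=E(\alpha_i(U_i)|X)$. Conditional independence gives $\prod_im_i=dP_{G'}/dP=1$. So $k^{-1}\sum_im_i\ge1$ by the inequality of the means. Since $Em_i=1$, equality holds a.s., and every $m_i=1$. On $\{s_i\ne*\}$ we have $m_i=\alpha_i(U_i)$. By R1, $\alpha_i=1$ a.e., which is R2.

For $a\in L_2^0(G)$ and $i\ne j$,

$$E\big[E(a(U_i)|X)\,E(a(U_j)|X)\big]=E[a(U_i)a(U_j)]=0 .$$

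Hence $\|Aa\|^2=\sum_iE[E(a(U_i)|X)^2]\ge G(\pi a^2)$, which gives R3. □

**Proof of corollary 2.** Replace $T_l$ by $\infty$ if $T_l>\tau_l$, and $C_l$ by $\infty$ if $C_l\ge\tau_l$. This does not change $S$ on $[0,\tau]$. In terms of the new variables, (2.2) is equivalent to $X=(Y,\Delta)$, with $Y=T\wedge C$ and $\Delta_l=1(T_l\le C_l)$. Both $T$ and $C$ now have an atom at $\boldsymbol\infty=(\infty,\dots,\infty)$.

Put $s_1(X)=Y$ if every $\Delta_l=1$. Put $s_2(X)=Y$ if for every $l$ either $\Delta_l=0$ or $Y_l=\infty$. Otherwise let the value be $*$. Then $s_1$ reveals $T$ whenever $C=\boldsymbol\infty$, and $s_2$ reveals $C$ whenever $T=\boldsymbol\infty$. So R1 holds.

Let $I\subset\{1,\dots,d\}$. On the event that $\Delta$ is the indicator of $I$, the observation is $(T_I,C_{I^c})$. Given these coordinates, $T_{I^c}$ and $C_I$ are independent, and the event is $\{T_{I^c}>C_{I^c}\}\cap\{C_I\ge T_I\}$. It restricts the two separately. Thus $T$ and $C$ are conditionally independent given $X$. Apply corollary 1, with $\mathcal H$ the indicators of the orthants $\{u>t\}$, $t\le\tau$. □

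**Proof of proposition 1.** Assume (a). Reweighting $G_i$ does not change $\pi$ on $\mathcal U_i$, and $E(a(U_i)|X)=a(U_i)$ on $\{s_i\ne*\}$. Applied to centered $a$, this gives (b).

Assume (b). Let $0<G_i(Q)<1$ and $p=\Pr(U_i\in Q|X)$. Multiply $G_i$ by $\epsilon$ on $Q$ and renormalize, to get $G_i'$. The posterior probability of $Q$ becomes $p'=\epsilon p/(\epsilon p+1-p)$, while the law of $X$ given $U_i\in Q$ is unchanged. Taking $a=1_Q$ in (b),

$$\delta\,G_i'(Q)(1-G_i'(Q))\le E'(p'^2)=G_i'(Q)\,E(p'\,|\,U_i\in Q).$$

Letting $\epsilon\to0$ gives $\Pr(p=1,\,U_i\in Q)\ge\delta G_i(Q)$. This also holds trivially if $G_i(Q)$ is 0 or 1.

Take nested finite partitions generating the Borel sets of $\mathcal U_i$. Let $\Omega_m$ be the event that the posterior law of $U_i$ is carried by one cell of the $m$th partition. These events decrease to the event $\Omega$ that the posterior is a point mass. We have shown that $\Pr(\Omega_m,\,U_i\in Q)\ge\delta G_i(Q)$ for every union $Q$ of cells. The same follows for $\Omega$, and then for all Borel $Q$. Let $s_i(X)$ be the location of the point mass on $\Omega$, and $*$ elsewhere. □

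We now assume R4 and R5 in place of R1–R3. Let $F=F_n\in\mathcal G$ be a nonrandom sequence converging to $G$ in total variation. Put

$$a=\frac{dG}{dF}-1,\qquad z=\frac{dP}{dP_F}-1 .$$

Both density ratios are bounded away from 0 and $\infty$, so the norms under $F$ and $P_F$ are uniformly equivalent to those under $G$ and $P$. Also $\|a\|\to0$ and $\|z\|\to0$. Let $A_F$ and $\Psi_F$ be the score operator and the efficient influence function for $h$ at $F$.

**Lemma 4.6.** *For large $n$, $A_F$ is bounded below on $L_2^0(F)$ uniformly in $n$. Moreover $\Psi_F\to\Psi_h$ in $L_2(P)$.*

**Proof.** The map $b\mapsto(1+a)b$ takes $L_2^0(G)$ onto $L_2^0(F)$. By Bayes' formula,

$$(1+z)Ab=E_F\Big(\sum_jb(U_j)\prod_l(1+a(U_l))\,\Big|\,X\Big).$$

In the $j$th summand replace $\prod_{l\ne j}(1+a(U_l))$ by 1. By independence,

$$\|A_F((1+a)b)-(1+z)Ab\|\le c\|a\|\|b\|. \tag{4.13}$$

Together with R4 this gives the first claim.

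Consequently $\Psi_F=A_F((1+a)b_F)$, with $b_F\in L_2^0(G)$ of bounded norm. For $b\in L_2^0(G)$,

$$P_F\big[\Psi_F\,A_F((1+a)b)\big]=G(hb)=\langle\Psi_h,Ab\rangle .$$

So (4.13) gives $|\langle\Psi_F-\Psi_h,Ab\rangle|\le c\|a\|\|b\|$. Apply this to $e=Ab_F-\Psi_h$, which is of the form $Ab$ with $\|b\|$ bounded. By (4.13) again,

$$\Psi_F-\Psi_h=(1+z)e+z\Psi_h+o(1)\quad\text{in }L_2(P),$$

and $\|z\Psi_h\|\to0$ by dominated convergence. Thus $P[(1+z)e^2]\to0$. Hence $e\to0$ and $\Psi_F\to\Psi_h$. □

In what follows norms are taken under $F$ and $P_F$. Write $\mathbb H=L_2^0(F)$ and $\mathbb K=L_2^0(P_F)$. Their Hilbert tensor powers are the spaces of square integrable functions that are centered in each argument.

**Lemma 4.7.** *There is a constant $R$ such that for large $n$ there are $\psi_p\in\mathbb K^{\otimes p}$, depending only on $K$, $F$ and $h$, with $\psi_1=\Psi_F$, $\|\psi_p\|\le R^p\|h\|$, and*

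$$Gh=Fh+\sum_{p\ge1}P^p\psi_p,\qquad P^p\psi_p=\langle\psi_p,z^{\otimes p}\rangle .$$

**Proof.** For $m\le r$ define $A_m:\mathbb H^{\otimes m}\to\mathbb K$ by

$$A_m\phi=\sum_{j_1<\dots<j_m}E_F\big(\phi(U_{j_1},\dots,U_{j_m})\,\big|\,X\big).$$

By independence, $A_m$ is bounded on the whole tensor product, with norm at most $2^r$. We have $A_1=A_F$ and $z=\sum_mA_ma^{\otimes m}$. Let $S_1=(A_F^*A_F)^{-1}A_F^*$, which has norm at most some $c_0$ by lemma 4.6. Then

$$a=S_1z-\sum_{m=2}^rS_1A_ma^{\otimes m}. \tag{4.14}$$

For $p\ge2$ define $S_p:\mathbb K^{\otimes p}\to\mathbb H$ recursively by

$$S_p=-\sum_{m=2}^rS_1A_m\sum_{\substack{p_1+\dots+p_m=p\\ p_1,\dots,p_m\ge1}}S_{p_1}\otimes\dots\otimes S_{p_m}.$$

Operator norms multiply under tensor products. By induction, $\|S_p\|$ is at most the $p$th Taylor coefficient of the analytic solution $y(x)$, $y(0)=0$, of

$$y=c_0x+2^rc_0\sum_{m=2}^ry^m .$$

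So $\|S_p\|\le R^p$ for some $R$.

When $R\|z\|\le1/2$, the series $a'=\sum_pS_pz^{\otimes p}$ converges absolutely, has norm at most $2R\|z\|$, and satisfies (4.14). The right side of (4.14) has Lipschitz constant less than 1 on a fixed ball about 0. For large $n$ that ball contains both $a$ and $a'$, so $a=a'$.

Put $\psi_p=S_p^*h^0$, with $h$ now centered under $F$. Then

$$Gh-Fh=\langle h^0,a\rangle=\sum_p\langle\psi_p,z^{\otimes p}\rangle .$$

Finally $P^p\psi_p=\langle\psi_p,(1+z)^{\otimes p}\rangle=\langle\psi_p,z^{\otimes p}\rangle$, because $\psi_p$ is centered in each argument. □

**Proof of theorem 2.** From the first $\lfloor n^{1/2}\rfloor$ observations form a histogram $\check P$ relative to $P_\nu$, on nested generating partitions with $n^{o(1)}$ cells. By martingale convergence and Cauchy–Schwarz, $\check P\to P$ in total variation, in probability. From a countable dense subset of $\mathcal G$, choose $F$ to minimize the distance from $P_F$ to $\check P$ up to $1/n$. By R5, $F\to G$ in probability.

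The observations used so far are negligible in $P_n\Psi_h$. Conditioning on them and passing to subsequences, we may treat $F$ as a nonrandom sequence converging to $G$, and again call the remaining sample size $n$.

Let $\mathbb U_n\psi_p$ be the U-statistic with kernel $\psi_p$, which we may symmetrize. Define

$$\hat\theta=Fh+\sum_{p\le\log n}\mathbb U_n\psi_p ,$$

or $\hat\theta=Fh$ if $A_F$ is not bounded below. By lemma 4.7 the bias is at most $c\sum_{p>\log n}(R\|z\|)^p$. This is $o(n^{-1/2})$, since $\|z\|\to0$.

Let $L=M^{2r}$, a bound for $1+z$. The conditional mean of $\psi_p$ given $l$ of its arguments is its contraction with $z^{\otimes(p-l)}$. Its variance $\zeta_l$ under $P$ is therefore at most $cL^lR^{2p}\|z\|^{2(p-l)}$. By the formula of Hoeffding (1948),

$$\operatorname{Var}\mathbb U_n\psi_p=\sum_{l=1}^p\binom pl\binom{n-p}{p-l}\binom np^{-1}\zeta_l\le\sum_{l=1}^p\binom pl\Big(\frac pn\Big)^l\zeta_l .$$

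With $\epsilon_n^2=\|z\|^2+L(\log n)/n\to0$, this gives for $p\le\log n$

$$\operatorname{Var}\mathbb U_n\psi_p\le cR^{2p}\Big[\Big(\|z\|^2+\frac{Lp}n\Big)^p-\|z\|^{2p}\Big]\le\frac{c\,p^2R^{2p}\epsilon_n^{2(p-1)}}n .$$

The standard deviations of the terms with $p\ge2$ thus sum to $O(\epsilon_nn^{-1/2})$. We conclude that

$$\hat\theta-Gh=(P_n-P)\Psi_F+o_P(n^{-1/2}),$$

and lemma 4.6 allows us to replace $\Psi_F$ by $\Psi_h$. □
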